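# Perfect negative correlation for groups and matroids with slack and small edge values

Claude

*Autonomous unpublished manuscript*

**Abstract** Dependent rounding with *strong negative correlation* assigns jobs to machines so that any two jobs are negatively correlated on every machine, while two jobs of the same group meet with probability at most $1-\zeta$ times that of independent rounding. Baveja, Qu and Srinivasan (*J. Scheduling*, 2024) obtained $\zeta=1/27$ for groups of fractional load at most one, and asked for the best value. We show that the ideal value $\zeta=1$ is achievable in polynomial time at every load $1-\varepsilon$, provided that the edges in groups have values at most $c\varepsilon^7$, where $c>0$ is an absolute constant. Every job is assigned, the marginals are exact, and no group ever receives two jobs. The groups may be replaced by an arbitrary matroid on each machine, if the fractional solution lies in $1-\varepsilon$ times the matroid polytopes and all of its values are at most $c\varepsilon^7$. We also show that slack proportional to the largest value is necessary. Hence, for small values, the load threshold for $\zeta=1$ is exactly one. The best $\zeta$ for unrestricted instances remains open.

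**Keywords** Scheduling · Dependent Rounding · Negative Correlation · Matroids

**Mathematics Subject Classification (2020)** 68W20 · 68W25 · 90B35 · 05B35

## 1 Introduction

Suppose that jobs are to be scheduled on unrelated machines so as to minimize their weighted completion time. Once the assignment is fixed, each machine orders its jobs by Smith's rule. The cost is then a linear function of the assignment, plus a nonnegative charge for each pair of jobs that share a machine. Rounding a convex relaxation independently for each job gives a $3/2$-approximation (Skutella, 2001). Bansal et al. (2021) were the first to do better, by making certain pairs of jobs much less likely to meet. This began a series of improvements (Im and Shadloo, 2020; Im and Li, 2023; Harris, 2025; Li, 2025; Harris et al., 2026; Tong and Xu, 2026). We study the rounding problem behind this line of work, and ask when such pairs can be kept from meeting at all.

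### 1.1 Dependent rounding and perfect negative correlation

Let $G=(U\cup V,E)$ be a simple bipartite graph with machines $U$ and jobs $V$. Write $\delta(x)$ for the edges at a vertex $x$. A *fractional assignment* is a vector $y\in[0,1]^E$ with $y(\delta(v))=1$ for every job $v$. Each machine has some disjoint *groups* of incident edges, and the *load* of a group is its total $y$-value. We seek a random set $E^*\subseteq E$ with the following properties.

**Property 1.1 [Assignment]:** $E^*$ has exactly one edge at each job.

**Property 1.2 [Marginals]:** $\Pr[e\in E^*]=y_e$ for every edge $e$.

**Property 1.3 [Correlation]:** Distinct edges $e,f$ at one machine satisfy $\Pr[e,f\in E^*]\le y_ey_f$. If they lie in one group, then $\Pr[e,f\in E^*]\le(1-\zeta)y_ey_f$.

For loads at most one, Bansal et al. (2021) proved $\zeta=1/108$. Baveja et al. (2024) raised this to $1/27$ and recorded Singh's question of the best constant. Harris (2026) reached $\zeta=0.20249$. He also showed that $\zeta\le 39/80$ if negative correlation is required of all pairs of edges at distance at least three in the line graph. For infinitesimal values and load $a$, the Dirichlet mechanism of Harris et al. (2026) gives $1-\zeta=\binom{2/a}{1/a}^{-1}$. This is positive at every load, and it tends to $1/2$ as $a\to1$.

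The ideal is $\zeta=1$, which we call *perfect* negative correlation. It combines two classical guarantees: one job per group, as in Shmoys and Tardos (1993), and negative correlation at each machine, as in Gandhi et al. (2006). A four-job example of Bansal et al. (2021) shows that the two can be incompatible. Li (2025) obtains one job per group by giving up pairwise negative correlation. The matroid-intersection rounding of Chekuri et al. (2011) respects hard constraints and has Chernoff-type bounds, but it scales down the marginals and so leaves jobs unassigned.

**Our results.** For small values, the incompatibility occurs only near full load. If loads are at most $1-\varepsilon$ and grouped edges have values at most $c\varepsilon^7$, then $\zeta=1$ is achievable (Theorem 1). Edges outside the groups may have any values. If all values are at most $c\varepsilon^7$, then each machine may impose an arbitrary matroid, with the same slack (Theorem 2). Neither the slack nor the bound on the values can be dropped (Theorem 3).

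Section 5 gives two consequences. For small values, laminar capacities at every machine can be enforced, up to a factor $1/(1-\varepsilon)$ and rounding, together with negative correlation. Also, if every machine type has many copies and a few more may be added, then the ratio $3/2+\varepsilon$ for weighted completion time survives arbitrary matroid constraints.

As in Property 1.3, our correlation guarantees concern pairs. We do not improve the approximation ratio of the unconstrained scheduling problem.

## 2 Algorithm

We state the results and then describe the algorithm, with some observations about each phase. Inputs are rational, and matroids are given by independence oracles.

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for every $\varepsilon\in(0,1/2]$. Let $y$ be a fractional assignment on $G$. Suppose that every group has load at most $1-\varepsilon$, and that $y_e\le c\varepsilon^7$ for every edge $e$ in a group. Then a randomized algorithm, with expected running time polynomial in the input size and $1/\varepsilon$, outputs $E^*\subseteq E$ such that*

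*(a) $|E^*\cap\delta(v)|=1$ for every $v\in V$, with probability one;*

*(b) $\Pr[e\in E^*]=y_e$ for every $e\in E$;*

*(c) $\Pr[e,f\in E^*]\le y_ey_f$ for every $u\in U$ and all distinct $e,f\in\delta(u)$;*

*(d) $E^*$ contains at most one edge of each group, with probability one.*

For a matroid $N$ with rank function $\mathrm{rk}$, let $\mathcal P(N)=\{x\ge0: x(S)\le \mathrm{rk}(S)\text{ for all }S\}$ be the convex hull of its independent sets.

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for every $\varepsilon\in(0,1/2]$. Let each machine $u$ have a matroid $N_u$ on $\delta(u)$. Let $y$ be a fractional assignment with $y|_{\delta(u)}\in(1-\varepsilon)\mathcal P(N_u)$ for all $u$, and $y_e\le c\varepsilon^7$ for all $e$. Then an algorithm with the same time bound outputs $E^*$ satisfying (a), (b), (c) and*

*(d′) $E^*\cap\delta(u)$ is independent in $N_u$ for every $u$, with probability one.*

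**Theorem 3** *No distribution satisfies (a)–(d) on some instance of each of the following kinds:*

*(i) all values are at most $1/m$ and all loads are at most $1-\varepsilon$, for any given integer $m\ge2$ and $0<\varepsilon<1/(3m)$;*

*(ii) all loads are at most $1/2+\gamma$, for any given $0<\gamma\le 1/2$.*

**Remark.** By (i), load one is impossible however small the values are. Also, for $\varepsilon<1/12$, the bound $c\varepsilon^7$ cannot be replaced by $4\varepsilon$.

**Notation.** We prove Theorems 1 and 2 together. Let $F$ be the set of *restricted* edges; the other edges are *free*. In Theorem 1, $F$ is the union of the groups, and $N$ is the partition matroid that allows one edge per group. In Theorem 2, $F=E$ and $N$ is the direct sum of the $N_u$. Put $\mathcal P=\mathcal P(N)$ and $F_u=F\cap\delta(u)$.

An assignment $M\subseteq E$ is *feasible* if $M\cap F$ is independent. We write $M(v)$ for its edge at job $v$. The job and machine of an edge $e$ are $v(e)$ and $u(e)$, and $e\sim f$ means that $e\ne f$ and $u(e)=u(f)$. Let $n=|V|$, $\beta=c\varepsilon^7$ and $\sigma_e=y_e(1-y_e)$. Constants in $O(\cdot)$ do not depend on $c$, which we take sufficiently small.

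By the matroid intersection theorem (Edmonds, 1970), every fractional assignment $x$ with $x|_F\in\mathcal P$ is a convex combination of feasible assignments. Such a *decomposition* can be computed in polynomial time (Grötschel et al., 1988).

**Phase 0 (Discretizing).** Let $Q=\lceil|E|/\beta\rceil$. Independently for each job, round its values to adjacent multiples of $1/Q$, preserving their expectations and their sum. This preserves $\mathbb E[y_ey_f]$ for $e\sim f$, so it suffices to treat each outcome separately.

Restricted edges of positive value are not loops. A nonnegative vector on these edges with sum at most $\beta$ therefore lies in $\beta\mathcal P$, and so the rounded vector lies in $(1-\varepsilon+\beta)\mathcal P$. Delete the edges of value zero. Assign and remove the jobs that have an edge of value one; such an edge is free. After halving $\varepsilon$ and doubling $\beta$, which changes only $c$, we may assume

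$$y|_F\in(1-\varepsilon)\mathcal P,\qquad y_e\le\beta\ \ (e\in F),\qquad 1/Q\le y_e\le1-1/Q\ \ (e\in E).\tag{1}$$

**Phase 1 (Finding jobs that fit twice).** For $A\subseteq V$, let $y^A\in\mathbb R^F$ equal $y$ on the restricted edges at jobs of $A$, and zero elsewhere. We compute the following list.

**Observation 2.1.** In expected polynomial time we can find $A_1,\dots,A_R\subseteq V$ such that every $y^{A_j}$ lies in $(\varepsilon/4)\mathcal P$, and every job lies in at least $\varepsilon R/640$ of the sets.

*Proof* Put $\theta=\varepsilon/4$, $p_0=\theta/20$, and $\theta_i=\theta(1-2^{-i-1})$ for $i\ge0$. For $x\in\mathbb R^F_{\ge0}$ define

$$h_i(x)=\max_{S\subseteq F}\big(x(S)-\theta_i\,\mathrm{rk}(S)\big)\ge0,\qquad \Psi(x)=\sum_{i\ge0}4^ih_i(x).$$

If $\Psi(x)$ is finite, then $x\in\theta\mathcal P$. By supermodularity, $h_i(x)$ has a largest maximizer $S_i(x)$. This set is closed in $N$, and submodular minimization finds it.

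Fix an order of the jobs. Start from $A=\emptyset$ and $x=(\theta/2)y|_F$, so that $\Psi(x)=0$. For each job $v$ in turn, do the following.

1. Subtract $(\theta/2)y^{\{v\}}$ from $x$.
2. For $e\in\delta(v)\cap F$, let $\ell_e$ be the least $i$ with $e\notin S_i(x)$. Put $\lambda_v=\sum_e y_e(4^{\ell_e}-1)/3$.
3. If $\lambda_v\le1$, then with probability $p_0$ add $v$ to $A$ and add $y^{\{v\}}$ to $x$.

Testing whether $\lambda_v\le 1$ requires only $O(\log Q)$ values of $i$. Evaluating the old $h_i$ at the new sets $S_i(x)$ shows that Step 1 lowers $\Psi$ by at least $(\theta/2)\lambda_v$.

We claim that an addition in Step 3 raises $\Psi$ by at most $5$. Take $e\in\delta(v)\cap F$ and write $\ell=\ell_e$. Since $\lambda_v\le1$, we have $y_e4^\ell\le4$, and so

$$y_e\le2\sqrt\beta\,2^{-\ell}\le\theta\,2^{-\ell-2}=\theta_{\ell+1}-\theta_\ell .$$

Let $S\ni e$ and $S'=S\cap S_\ell(x)$. Supermodularity gives $x(S)-\theta_\ell\,\mathrm{rk}(S)\le x(S')-\theta_\ell\,\mathrm{rk}(S')$. Closedness gives $\mathrm{rk}(S)\ge \mathrm{rk}(S')+1$. Hence $x(S)-\theta_i\,\mathrm{rk}(S)\le h_i(x)-y_e$ for all $i>\ell$.

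Adding $y_e$ to coordinate $e$ therefore leaves $h_i$ unchanged for $i>\ell$, and raises it by at most $y_e$ for $i\le\ell$. Each $h_i$ is a sum over machines, and the edges of $v$ go to different machines. So $\Psi$ rises by at most $\sum_ey_e(4^{\ell_e+1}-1)/3\le4\lambda_v+1\le5$, as claimed.

Thus $\Psi$ stays finite, and at the end $x=y^A\in\theta\mathcal P$. Since $\Psi\ge0$, the first $j$ jobs satisfy $(\theta/2)\sum_v\mathbb E\lambda_v\le5p_0j$. In expectation, at most $j/2$ of them have $\lambda_v>1$, so at least $p_0j/2$ of them join $A$. If the jobs are ordered by decreasing nonnegative weights, it follows that $A$ has at least a $p_0/2$ fraction of the total weight in expectation.

Run this procedure $R=\lceil8\ln(2n)/p_0\rceil$ times. Start with unit weights, and halve the weight of a job whenever it is chosen. The final total weight has expectation at most $ne^{-p_0R/4}\le e^{-p_0R/8}/2$. With probability at least $1/2$ it is at most $e^{-p_0R/8}$, and then every job was chosen at least $p_0R/8=\varepsilon R/640$ times. Otherwise we repeat. □

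**Phase 2 (A Markov chain on feasible assignments).** Let $A$ be the union of two independent uniform members of the list. Any two jobs both lie in $A$ with probability at least $(\varepsilon/640)^2$.

Replace each job of $A$ by two copies. Each of its edges $e$ becomes two edges $e^1,e^2$ of value $y_e$. If $e$ is restricted, the two are parallel in the matroid; in Theorem 1 they lie in the same group. For jobs outside $A$, put $e^1=e^2=e$. Since $y|_F+y^A\in(1-\varepsilon/2)\mathcal P$, this *doubled instance* satisfies (1), with $\varepsilon/2$ for $\varepsilon$ and $2^7c$ for $c$.

We run a Markov chain on the doubled instance. To keep the notation light, we describe and analyze the chain for an arbitrary instance satisfying (1), in the setting of either theorem.

Write $y|_{F_u}/(1-\varepsilon)$ as the mean of a random independent set $I$ with polynomial support. Let $M$ be the current feasible assignment, and let $S=M\cap F_u$. For each $I$ there is a map $\phi:I\to S\cup\{\bot\}$ such that:

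- $\phi$ fixes $I\cap S$, and no element of $S$ is an image twice;
- for $e\in I\setminus S$, the set $S+e-\phi(e)$ is independent, where removing $\bot$ does nothing.

Indeed, extend $I$ and $S$ to bases $B'$ and $B$. Brualdi (1969) gives a bijection $\phi:B'\to B$, fixing $B\cap B'$, with $B+e-\phi(e)$ a basis for all $e\in B'\setminus B$. Replace the images outside $S$ by $\bot$. For groups, we take $\phi(e)$ to be the edge of $S$ in the group of $e$, if there is one.

Define the *displacement probabilities* $p(e,w)=\Pr[\phi(e)=M(w)\mid e\in I]$ for restricted $e$, and $p(e,w)=0$ for free $e$. Note that $p(e,w)>0$ only if $M(w)\in F_{u(e)}$. Put $P(v,w)=\sum_{e\in\delta(v)}y_ep(e,w)$; this sum has at most one nonzero term. Then

$$P(v,w)\le\beta,\qquad \sum_wP(v,w)\le1,\qquad\sum_vP(v,w)=\sum_ey_ep(e,w)\le1-\varepsilon.\tag{2}$$

A *walk* proceeds as follows. The current job draws one of its edges $e$ with probability $y_e$. The walk then passes to job $w$ with probability $p(e,w)$, and stops with the remaining probability. It ends almost surely, by (2). For a complete walk $W=(e_1,\dots,e_L)$, let $\omega(W)$ be its probability from the job $v(e_1)$, multiplied by $\alpha(v(e_1))$, where $\alpha(w)=1-\sum_vP(v,w)$.

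Since $\alpha^{\mathsf T}\sum_{t\ge0}P^t=\mathbf 1^{\mathsf T}$, the visits to each job have total $\omega$-weight one. If $n_e(W)$ counts the occurrences of $e$ in $W$, then $\sum_W\omega(W)n_e(W)=y_e$ and $\sum_W\omega(W)L=n$. One step of the chain is as follows.

1. Draw $W$ with probability $L\,\omega(W)/n$.
2. Form $x=\mathbf 1_M+\frac1{2L}\sum_{i=1}^L\big(\mathbf 1_{e_i}-\mathbf 1_{M(v(e_i))}\big)$.
3. Draw the next assignment $M'$ from a decomposition of $x$.

Draw $M_0$ from a decomposition of $y$. Phase 2 outputs $Z=M_t$, where $t$ is uniform in $\{t_0,\dots,t_0+t_1-1\}$. The polynomially bounded numbers $t_0,t_1$ are fixed in Section 4.

**Observation 2.2.** A step is well defined and takes expected polynomial time.

*Proof* The vector $x$ is a fractional assignment. Regroup the sum in Step 2 into the $L+1$ terms

$$-\mathbf 1_{M(v(e_1))},\qquad \mathbf 1_{e_i}-\mathbf 1_{M(v(e_{i+1}))}\ \ (i<L),\qquad \mathbf 1_{e_L}.$$

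Adding any one of them to $\mathbf 1_M$ gives, on $F$, the indicator of an independent set. As $L+1\le2L$, we get $x|_F\in\mathcal P$.

To draw $W$, start at a uniform job and walk forward. Also extend backward: at a job $w$, stop with probability $\alpha(w)$, or prepend the edge $e$ with probability $y_ep(e,w)$. Each walk with a marked position arises with probability $\omega(W)/n$. The expected length is $O(1/\varepsilon)$ by (2). □

The *rate* of an event is $2n$ times its probability in one step from $M$. Let $g_t(e,w)=\sum_{w'}p(e,w')P^t(w',w)$ and $g=\sum_{t\ge0}g_t$. Thus $g(e,w)$ is the expected number of visits to $w$ after $e$ is drawn.

**Observation 2.3.**

(i) An edge $e\notin M$ enters at rate $y_e$. An edge $e\in M$ leaves at rate $1-y_e$.

(ii) A set of $r$ edges outside $M$ all enter at rate at most the sum, over its orderings $(e_1,\dots,e_r)$, of $y_{e_1}\prod_{i=2}^rg(e_{i-1},v(e_i))\,y_{e_i}$.

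(iii) Two edges of $M$ both leave at rate at most the sum, over their two orderings $(e,f)$, of $(1-y_f)\sum_{e'\in\delta(v(e))-e}y_{e'}g(e',v(f))$.

*Proof* Given $W$, an edge $e\notin M$ enters with probability $n_e(W)/2L$. An edge $e\in M$ leaves with probability $\sum_{e'\in\delta(v(e))-e}n_{e'}(W)/2L$. This gives (i).

Several such events occur together with probability at most the least of their counts, divided by $2L$. The least of some nonnegative integers is at most their product. Sum this product against $\omega$, classifying the occurrences by their order along the walk. This gives (ii) and (iii). □

**Phase 3 (Choosing between the copies).** Call a function $q$ on ordered pairs $e\sim f$ a *budget* if

$$0\le q(e,f)\le1\qquad\text{and}\qquad\sum_{f\sim e}q(e,f)\,\sigma_f\le1\ \text{ for every }e.$$

Write $\widehat q(e,f)=\sigma_e\sigma_f\sqrt{q(e,f)q(f,e)}$. A convex combination of budgets is a budget, and the map $q\mapsto\widehat q$ is concave by Cauchy–Schwarz.

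This phase uses a budget $q'$ on the original instance, specified in Section 3. Let $Z_e^i$ indicate that $e^i\in Z$, and put $D_e=Z^1_e-Z^2_e$. Take independent standard Gaussians $\xi_v$ for the jobs and $\xi_{ef}=-\xi_{fe}$ for the pairs $e\sim f$. Set

$$\Gamma_v=\xi_v+\sum_{e\in\delta(v)}\sum_{f\sim e}D_e|D_f|\sqrt{q'(e,f)}\;\xi_{ef}.$$

Job $v$ takes the edge of its first copy if $\Gamma_v>0$, and that of its second copy otherwise. Call the resulting assignment $X$. It is feasible, because it comes from a subset of $Z$.

**Phase 4 (Removing the numerical errors).** We show in Section 3 that $X$ has marginals $y$, and that $\mathbb E[X_eX_f]\le y_ey_f-\tau$ for all $e\sim f$. Here $\tau\in(0,1)$ is a known inverse polynomial.

Draw enough samples of $X$ that, with probability at least $9/10$, all empirical first and second moments are accurate to within $\tau/2Q$. Finite-precision simulation suffices for this. Let $\tilde y$ be the empirical mean, and put $y'=y+(2/\tau-1)(y-\tilde y)$. Mix the empirical distribution, with weight $1-\tau/2$, and a decomposition of $y'$, with weight $\tau/2$. Check (b) and (c) exactly for this explicit distribution. If the decomposition exists and the check succeeds, draw $E^*$ from the mixture. Otherwise repeat, with a fresh $q'$.

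**Observation 2.4.** If the sample is accurate, the trial succeeds.

*Proof* Each coordinate of $y'$ is within $1/Q$ of $y$, and $|E|/Q\le\varepsilon$. So, as in Phase 0, $y'$ is a fractional assignment with $y'|_F\in\mathcal P$. The mixture has mean exactly $y$. Each pair $e\sim f$ has probability at most $y_ey_f-\tau+\tau/2Q+\tau/2\le y_ey_f$. □

### 2.1 Main changes from earlier algorithms

The random walks of Bansal et al. (2021) and Baveja et al. (2024) never raise two edges of a machine together. This forces short alternating paths, whose endpoints may overload a group. We allow long paths, so the hard constraints always hold, but positive correlations appear. Since the chain drifts linearly toward $y$, these correlations can be bounded by the behavior of a single step. Phase 3 then cancels them, using choices that cannot violate any constraint.

Several ingredients have familiar sources. The walk resembles insertion in cuckoo hashing (Pagh and Rodler, 2004), and random exchange paths are used by Chekuri et al. (2011). Reading moments off a chain with linear drift is the idea of Stein (1986). Im and Li (2023) also give each job two candidates, and Gaussian signs are used as in Goemans and Williamson (1995). Phase 1 combines a barrier potential, in the spirit of Batson et al. (2012), with multiplicative weights (Arora et al., 2012).

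## 3 Analysis

The output $Z$ of the chain has three properties, which we prove in Section 4. They are stated for the instance on which the chain runs. Put $T=\lceil(2/\varepsilon)\ln(1/\beta)\rceil\ge5$ and $\Pi(S)=\prod_{e\in S}y_e$.

**Invariant 1.** $\Pr[e\in Z]=y_e$ for every $e$.

**Invariant 2.** $\Pr[S\subseteq Z]\le\frac{16}{15}\Pi(S)$ whenever $|S|\le T+1$.

**Invariant 3.** There are a number $\kappa=O(\sqrt\beta\,\varepsilon^{-3/2})$ and a budget $q\ge1/3n$ such that $\mathrm{Cov}(Z_e,Z_f)\le\kappa\,\widehat q(e,f)$ for all $e\sim f$. Each $q(e,f)$ is the expectation of a polynomially bounded, efficiently computable function of $Z$.

**Remark.** By Invariant 2, a nonnegative function of the edges held by at most $T+1$ jobs has expectation at most $16/15$ times its expectation under independent rounding.

We now deduce Theorems 1 and 2. Since $\kappa=O(\sqrt c\,\varepsilon^2)$, we may choose $c$ so that

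$$\kappa\le\frac1{24000}\Big(\frac{\varepsilon}{640}\Big)^2.\tag{3}$$

Let $q_A$ be the budget of Invariant 3 for the instance doubled at $A$. Let $q(e,f)$ be the average of $q_A(e^i,f^j)$ over $A$ and over $i,j\in\{1,2\}$. Then $q$ is a budget on the original instance, and $q\ge1/6n$. By sampling, we compute $q'$ with $q/2\le q'\le q$, with probability at least $9/10$. This is the budget used in Phase 3.

Put $\bar Z_e=(Z_e^1+Z_e^2)/2$ and $C_A(e,f)=\frac\kappa4\sum_{i,j}\widehat{q_A}(e^i,f^j)$. Invariant 3 and concavity give

$$\mathrm{Cov}(\bar Z_e,\bar Z_f\mid A)\le C_A(e,f),\qquad\mathbb E\,C_A(e,f)\le\kappa\,\widehat q(e,f).\tag{4}$$

Let $\chi_v$ be the sign of $\Gamma_v$. Then $X_e=\bar Z_e+\chi_{v(e)}D_e/2$. Given $Z$, each sign is unbiased, so $X$ has marginals $y$ for every $A$.

**Lemma 4** *Let $e\sim f$ have jobs $v$ and $w$. For every $A$,*

$$\mathrm{Cov}(X_e,X_f\mid A)\le C_A(e,f)-\mathbf 1[v,w\in A]\cdot\widehat{q'}(e,f)/6000 .$$

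*Proof* Fix $A$. Given $Z$, the variance of $\Gamma_v$ is $1+\Lambda_v$, where

$$\Lambda_v=\sum_{e'\in\delta(v)}\sum_{f'\sim e'}|D_{e'}D_{f'}|\,q'(e',f').$$

The covariance of $\Gamma_v$ and $\Gamma_w$ is $-\sum D_{e'}D_{f'}\sqrt{q'(e',f')q'(f',e')}$, summed over the pairs $e'\sim f'$ with jobs $v$ and $w$. At most two terms are nonzero. If there are two, then $v$ and $w$ are choosing between the same two machines, and the two products $D_{e'}D_{f'}$ are equal.

The signs of two centered, jointly Gaussian variables with correlation $\rho$ have expected product $(2/\pi)\arcsin\rho$. Since $|\arcsin\rho|\ge|\rho|$,

$$\mathbb E[X_eX_f\mid Z]\le\bar Z_e\bar Z_f-\frac{|D_eD_f|\sqrt{q'(e,f)q'(f,e)}}{2\pi\,\big(1+(\Lambda_v+\Lambda_w)/2\big)}.\tag{5}$$

Together with (4), this proves the lemma unless $v,w\in A$. Assume now that $v,w\in A$.

**Case 1: $\mathrm{Cov}(Z^1_e,Z^1_f)<-\sigma_e\sigma_f/20$.** Then $\mathrm{Cov}(\bar Z_e,\bar Z_f)\le C_A(e,f)-\sigma_e\sigma_f/80$. This suffices, by (5) and $\widehat{q'}(e,f)\le\sigma_e\sigma_f$.

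**Case 2: $\mathrm{Cov}(Z^1_e,Z^1_f)\ge-\sigma_e\sigma_f/20$.** By Invariant 3 and (3), this covariance has absolute value at most $\sigma_e\sigma_f/20$.

Let $H_e^i$ be the event $Z_e^i=1$ if $y_e\le1/2$, and the event $Z^i_e=0$ otherwise. Its probability $\mu_e$ satisfies $\sigma_e\le\mu_e\le1/2$. So $H_e^1$ and $H_f^1$ both occur with probability at least $\frac{19}{20}\mu_e\mu_f$. By the Remark, the probability that both occur along with at least one of $H_e^2,H_f^2$ is at most $\frac{16}{15}\cdot\frac34\mu_e\mu_f=\frac45\mu_e\mu_f$. Hence the event $\mathcal D=\{D_eD_f\ne0\}$ has

$$\Pr[\mathcal D]\ge\tfrac3{20}\mu_e\mu_f\ge\sigma_e\sigma_f/7.$$

Next we bound $\mathbb E[\Lambda_v\mid\mathcal D]$. The terms with $v(f')=w$ contribute at most $2$. Each other nonzero term, multiplied by $\mathbf 1_{\mathcal D}$, depends on the six copies of $v$, $w$ and $v(f')$. Under independent rounding of the copies,

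$$\mathbb E\Big[|D_e|\sum_{e'\in\delta(v)}|D_{e'}|\Big]\le4\sigma_e,\qquad\mathbb E|D_f|=2\sigma_f,\qquad\sum_{f'\sim e'}q'(e',f')\,\mathbb E|D_{f'}|\le2.$$

By the Remark, these terms contribute at most $\frac{16}{15}\cdot16\,\sigma_e\sigma_f$ to $\mathbb E[\Lambda_v\mathbf 1_{\mathcal D}]$. Thus $\mathbb E[\Lambda_v\mid\mathcal D]\le2+\frac{16}{15}\cdot16\cdot7<122$, and the same holds for $w$. By Jensen's inequality, the term subtracted in (5) has expectation at least

$$\frac{\widehat{q'}(e,f)}{7\cdot2\pi\cdot123}\ge\frac{\widehat{q'}(e,f)}{6000}.\qquad\square$$

The conditional marginals do not depend on $A$, so we may average Lemma 4 over $A$. By (3), (4) and $\widehat{q'}\ge\widehat q/2$,

$$\mathrm{Cov}(X_e,X_f)\le\Big(\kappa-\frac{(\varepsilon/640)^2}{12000}\Big)\widehat q(e,f)\le-\kappa\,\widehat q(e,f)\le-\frac{\kappa}{24nQ^2}.$$

The last step uses $\sigma_e,\sigma_f\ge1/2Q$. This supplies $\tau$. By Observation 2.4, each trial of Phase 4 succeeds with probability at least $4/5$. Every assignment in its mixture is feasible, and (b) and (c) are checked exactly. Theorems 1 and 2 follow.

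## 4 Induction

We now prove the three invariants. Put $\eta=\beta/\varepsilon$. From (2) we have, for every state $M$,

$$g_t(e,w)\le\beta(1-\varepsilon)^{t-1}\ \ (t\ge1),\qquad\sum_ey_eg_t(e,w)\le(1-\varepsilon)^{t+1},\qquad\sum_wg_t(e,w)\le1.\tag{6}$$

In particular, $g(e,w)\le p(e,w)+\eta$. Similarly, $\sum_{e\in\delta(v)}y_eg(e,w)=\sum_{t\ge1}P^t(v,w)\le\eta$.

**Proof of Invariant 1.** Observation 2.3(i) says that

$$\mathbb E[\mathbf 1_{M'}\mid M]=\mathbf 1_M+(y-\mathbf 1_M)/2n.\tag{7}$$

Since $M_0$ has mean $y$, so does every $M_t$.

**Proof of Invariant 2.** Let $m_t(S)=\Pr[S\subseteq M_t]$ and $\rho_s=\prod_{i=1}^s(1+8i\eta)$. We have $\eta(T+1)^2=O(\beta\varepsilon^{-3}\ln^2(1/\beta))$, which tends to zero with $c$, uniformly in $\varepsilon$. So we may assume that $s\eta\le1/4$ and $\rho_s\le16/15$ for all $s\le T+1$.

Let $t^*=\lceil4n\ln(Q^{T+1}/\eta)\rceil$. We show by induction on $s\le T+1$ that

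$$m_t(S)\le\rho_s\Pi(S)\qquad\text{whenever }|S|\le s\text{ and }t\ge st^*.$$

Taking $t_0=(T+1)t^*$ then proves the invariant.

The case $s=0$ is trivial. For the inductive step, let $|S|=s$ and $t\ge(s-1)t^*$. We may assume that the edges of $S$ have distinct jobs, so $s\le n$. There are three contributions to $2n\,(m_{t+1}(S)-m_t(S))$.

*Some edge leaves.* By Observation 2.3(iii), two given edges leave together at rate at most $2\eta$. By inclusion–exclusion, this contribution is at most $-m_t(S)\big(\sum_{e\in S}(1-y_e)-s^2\eta\big)$.

*One missing edge enters.* This contributes at most $\sum_{e\in S}y_e\big(m_t(S-e)-m_t(S)\big)$.

*A missing set $B\subseteq S$ of size $r\ge2$ enters.* Fix an ordering $(e_1,\dots,e_r)$ of $B$. Its term in Observation 2.3(ii) is at most

$$\Pi(B)\prod_{i=2}^r\Big(\eta+\mathbf 1\big[M(v(e_i))\in F_{u(e_{i-1})}\big]\Big).$$

Expand the product. Each indicator that can be nonzero requires $M$ to contain one specific edge, of value at most $\beta\le\eta$. Together with $S\setminus B$, at most $s-1$ edges are required, and they have distinct jobs. By induction, the ordering contributes at most $\rho_{s-1}\Pi(S)(2\eta)^{r-1}$. There are at most $s^r$ ordered sets of size $r$. So all such sets contribute at most $4s^2\eta\,\rho_{s-1}\Pi(S)$.

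Adding the three contributions, and using induction for $m_t(S-e)$, we get

$$2n\,\big(m_{t+1}(S)-m_t(S)\big)\le-s(1-s\eta)\,m_t(S)+s(1+4s\eta)\,\rho_{s-1}\Pi(S).$$

The fixed point of this recursion is at most $(1+7s\eta)\rho_{s-1}\Pi(S)$. Any excess over it shrinks by a factor $1-1/4n$ per step. After $t^*$ steps, the excess is at most $\eta Q^{-T-1}\le\eta\,\Pi(S)$. This completes the induction.

**Proof of Invariant 3.** Fix $e\sim f$. For a state $M$ and $t\ge0$, define

$$k_t(e,f)=\begin{cases}y_ey_f\,g_t(e,v(f))&\text{if }e,f\notin M,\\[2pt](1-y_f)\sum_{e'\in\delta(v(e))-e}y_{e'}\,g_t(e',v(f))&\text{if }e,f\in M,\\[2pt]0&\text{otherwise.}\end{cases}$$

We have $k_0(e,f)=0$, since a job has only one edge to each machine. Indeed, in the first line $M(v(f))$ is not at the machine of $e$. In the second line, $e'$ is not at the machine of $f$. From now on, expectations are taken with $M=Z$. Put $K(e,f)=\mathbb E\sum_{t\ge1}k_t(e,f)$.

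Consider $\varphi(M)=(\mathbf 1_M(e)-y_e)(\mathbf 1_M(f)-y_f)$. By (7), $2n$ times its expected change in one step is $-2\varphi(M)$, plus $2n$ times the expected product of the changes in coordinates $e$ and $f$. That product is positive only when both edges enter or both leave. So Observation 2.3 bounds the second term by $\sum_t\big(k_t(e,f)+k_t(f,e)\big)$.

Now average over the $t_1$ possible output times. The changes in $\mathbb E\varphi$ telescope, and $|\varphi|\le1$. Hence

$$\mathrm{Cov}(Z_e,Z_f)\le\frac{K(e,f)+K(f,e)}2+\frac{2n}{t_1}.\tag{8}$$

It remains to bound $K$ by budgets. Let $\nu_e=|\mathbf 1_M(e)-y_e|$. Then $\mathbb E\nu_e=2\sigma_e$, and $\mathbb E[\nu_e\nu_f]\le5\sigma_e\sigma_f$ by Invariant 2. By (6), for $t\ge1$,

$$k_t(e,f)\le\nu_e\nu_f\,\beta(1-\varepsilon)^{t-1},\qquad\sum_{e\sim f}k_t(e,f)\le\nu_f(1-\varepsilon)^{t+1}.\tag{9}$$

Put $z=1+\varepsilon/2$, so that $z(1-\varepsilon)\le1-\varepsilon/2$. Define

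$$K^-(e,f)=\mathbb E\sum_{t\ge1}z^{-t}k_t(e,f),\qquad K^+(e,f)=\mathbb E\sum_{t\ge1}z^tk_t(e,f).$$

Then $K\le\sqrt{K^-K^+}$ by Cauchy–Schwarz, and $K^\pm(e,f)=O(\beta/\varepsilon)\,\sigma_e\sigma_f$ by (9). We split the ordered pairs $(e,f)$ into two classes. For each class we find $a,b$ such that, summing only over pairs in the class,

$$\sum_fK^-(e,f)\le a\,\sigma_e,\qquad\sum_eK^+(e,f)\le b\,\sigma_f.\tag{10}$$

**Case 1: $f$ is restricted.** We claim that $\sum_fk_t(e,f)\le\beta\nu_e$ for each $t\ge 1$. If $e\notin M$, this follows from $y_f\le\beta$ and the last bound in (6). If $e\in M$, the walk from $e'$ reaches a job held at machine $u(e)$ only if the preceding job draws its edge in $F_{u(e)}$. That has probability at most $\beta$, which proves the claim. Together with (9), this gives $a=O(\beta/\varepsilon)$ and $b=O(1/\varepsilon)$.

**Case 2: $f$ is free.** This occurs only in the setting of Theorem 1. A job held at a free edge is never displaced, so only the first line in the definition of $k_t$ contributes. Drawing a free edge ends the walk, so $\sum_t\sum_fk_t(e,f)\le\nu_e$. This gives $a=O(1)$.

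For $b$, let $u=u(f)$ and $1\le t\le T$. Summing over sequences of jobs $w_0,\dots,w_t$ with $w_t=v(f)$, we have

$$\sum_ek_t(e,f)\le y_f\,\mathbf 1[f\notin M]\sum_{w_0,\dots,w_{t-1}}\mathbf 1[M(w_0)\in F_u]\prod_{i<t}P(w_i,w_{i+1}).$$

Here $P(w_i,w_{i+1})$ is the value of the edge of $w_i$ in the group of $M(w_{i+1})$, or zero if there is none. So it depends on $M$ only through $M(w_{i+1})$.

First consider the sequences that repeat a job, reading them backward from $w_t$. A step that returns to a job already seen has total weight at most $t\beta$. Any other step has total weight at most $1-\varepsilon$. These sequences thus contribute at most $t^2\beta(1-\varepsilon)^{t-1}\sigma_f$ in expectation.

For sequences of distinct jobs, Invariant 2 lets us pass to independent rounding, at a cost of $16/15$. The event $M(w_0)\in F_u$ is then independent of the other factors, and it has probability at most $\beta$. The remaining sum is at most $(1-\varepsilon)^t$, by the bound on the loads. Altogether,

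$$\mathbb E\sum_ek_t(e,f)\le3t^2\beta(1-\varepsilon)^{t-1}\sigma_f\qquad(1\le t\le T).$$

For $t>T$ we use (9) and $(1-\varepsilon/2)^T\le\beta$. Summing against $z^t$ gives $b=O(\beta/\varepsilon^3)$.

**Forming the budget.** Fix a class, and set $K$ and $K^\pm$ to zero outside it. Enlarging the constants, we may assume that $K^\pm(e,f)\le\min(a,b)\,\sigma_e\sigma_f$. By (10),

$$q_{\mathrm{class}}(e,f)=\frac1{2\sigma_e\sigma_f}\Big(\frac{K^-(e,f)}a+\frac{K^+(f,e)}b\Big)$$

is a budget. Cauchy–Schwarz gives

$$\frac{K(e,f)+K(f,e)}2\le\sqrt{ab}\;\widehat{q_{\mathrm{class}}}(e,f).$$

In both classes $\sqrt{ab}\le\kappa_0$, where $\kappa_0$ is a suitable constant times $\sqrt\beta\,\varepsilon^{-3/2}$.

The constant function $q_0=1/n$ is a third budget. With $t_1=\lceil8n^2Q^2/\kappa_0\rceil$, we have $2n/t_1\le\kappa_0\,\widehat{q_0}$. Let $q$ be the average of the three budgets. By (8) and concavity, $\mathrm{Cov}(Z_e,Z_f)\le3\kappa_0\,\widehat q(e,f)$, so we take $\kappa=3\kappa_0$.

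Finally, the series $\sum_tz^{\pm t}k_t(e,f)$ are computed from $M$ by matrix inversion, and they are bounded by (9). This proves Invariant 3. □

## 5 Limits and consequences

**Proof of Theorem 3.** (i) Take machines $a_1,\dots,a_m,b_1,\dots,b_m$ and the following jobs.

- For $1\le j\le m$, job $x_j$ has value $(1-2\varepsilon)/m$ on each $a_i$, and value $2\varepsilon$ on $b_j$.
- For $1\le j\le m$, job $x'_j$ has value $(1-3\varepsilon)/m$ on each $b_i$, and an edge $f_j$ of value $3\varepsilon$ to $a_1$.
- Job $w$ has an edge $e$ of value $\varepsilon$ to $a_1$. Its remaining value is spread evenly over $m$ further machines.

At each $a_i$ and each $b_i$, all edges other than the $f_j$ form one group. All loads are at most $1-\varepsilon$, and all values are at most $1/m$.

If $e$ is chosen, then only $m-1$ groups at the machines $a_i$ remain for the $m$ jobs $x_j$. So some $x_j$ goes to $b_j$. In the same way, some $x'_j$ must then use $f_j$. By (b) and (c),

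$$\varepsilon=\Pr[e\in E^*]\le\sum_j\Pr[e,f_j\in E^*]\le3m\varepsilon^2<\varepsilon,$$

a contradiction.

(ii) Take two machines and three jobs, with values $\gamma$, $1/2$, $1-\gamma$ on the first machine. Group jobs 1 and 2 on the first machine, and jobs 2 and 3 on the second. If job 1 goes to the first machine, then job 2 goes to the second, and job 3 goes to the first. So jobs 1 and 3 meet there with probability $\gamma>\gamma(1-\gamma)$. □

The first consequence of Theorem 2 needs no assumption on loads. In both corollaries, $c$ and $\varepsilon$ are as in that theorem.

**Corollary 5** *Let all values of $y$ be at most $c\varepsilon^7$, and let each machine have a laminar family of sets of incident edges. Then we can achieve (a), (b) and (c) in expected polynomial time, with $|E^*\cap S|\le\lceil y(S)/(1-\varepsilon)\rceil$ for every set $S$ in the families.*

*Proof* These capacities define a laminar matroid at each machine. Its polytope contains the restriction of $y/(1-\varepsilon)$. □

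**Corollary 6** *Consider weighted completion time on unrelated machines, where the jobs on each machine must be independent in a given matroid. Suppose that the instance is feasible and that the machines come in types, with $m_k\ge1/(c\varepsilon^7)$ identical machines of type $k$, all having the same matroid. Using $\lceil m_k/(1-\varepsilon)\rceil$ machines of each type $k$, we can find in expected polynomial time a feasible schedule of expected cost at most $3/2+\varepsilon$ times the optimum on the original machines.*

*Proof* Skutella (2001) gives a convex function $\Phi$ of the fractional assignment with two properties. At an integral assignment it is at most the cost, and independent rounding of $y$ costs at most $\frac32\Phi(y)$ in expectation.

Minimize $\Phi$ approximately on the enlarged set of machines, subject to the hypotheses of Theorem 2. Averaging an optimal schedule over all permutations of the machines within each type gives a feasible point. By convexity, its $\Phi$-value is at most the optimum. Now round with Theorem 2. By (b) and (c), the expected cost is at most that of independent rounding. □

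## 6 Conclusion

Hard constraints on the machines are compatible with exact marginals and pairwise negative correlation, provided that the constraints have slack and the constrained values are small. Several questions remain.

First, for values at most $\beta$, the slack needed lies between order $\beta$ and order $\beta^{1/7}$. We expect the former to be the truth. Second, with no bound on the values, Theorems 1 and 3 place the load threshold for $\zeta=1$ between a positive constant and $1/2$. Is it $1/2$? Third, can negative correlation for larger sets of edges be obtained at loads close to one? Finally, the best $\zeta$ for arbitrary values at load one is still unknown.
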